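# A Note on Constrained Sampling by Mirror Descent on Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sampling from a log-concave distribution on an arbitrary convex body reduces to one convex optimization problem of polynomial size. Index $N$ particles by a two-dimensional periodic grid, join neighbors by springs, and give each particle a Gaussian force that is drawn once and then frozen. At the minimum of the total energy, the law of every particle is within $\varepsilon$ of the target in $W_2$, with $N$ polynomial in the dimension $d$ and in $1/\varepsilon$. The potential and the boundary may be non-smooth. The proof is a quantitative lattice form of Parisi–Sourlas dimensional reduction, obtained through Stein's identity. It follows that mirror descent on these particles is a constrained sampler with a finite-particle descent lemma and polynomial last-iterate complexity. For smooth targets with condition number $\kappa$, a kernel form needs $\tilde{\mathcal O}(\sqrt\kappa)$ iterations. The reduction also places approximate sampling and counting of linear extensions of a partial order in RNC.

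## 1 Introduction

To minimize a convex function $F$ over a convex set $\Omega\subset\mathbb R^d$, mirror descent [NY83] iterates
$$\nabla\Psi(\theta^{n+1})=\nabla\Psi(\theta^n)-\gamma\nabla F(\theta^n),$$
where the mirror function $\Psi$ keeps the iterates in $\Omega$. The corresponding sampling problem asks for a point with law
$$\pi(d\theta)\propto e^{-F(\theta)}\mathbf 1_\Omega(\theta)\,d\theta .$$

Mirrored Stein Variational Gradient Descent (MSVGD) [SLM22] approaches it by moving interacting particles with deterministic mirror steps. Sun and Richtárik [SR22] proved a descent lemma for MSVGD, together with a complexity bound polynomial in $d$. Their result has three limitations:

- It concerns infinitely many particles.
- It bounds an averaged Stein Fisher information, not a transport distance to $\pi$.
- It needs smoothness and tail assumptions on the mirrored distribution $\nabla\Psi_\#\pi$.

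This note addresses the question behind that analysis. *Can deterministic mirror descent on polynomially many particles sample a high-dimensional constrained distribution in Wasserstein distance?*

For log-concave targets the answer is yes, provided that we choose the interaction. Our interaction differs from that of MSVGD, and we prove nothing new about MSVGD itself. The kernel acts on particle labels instead of positions, and a frozen random force replaces the repulsion. The particles then minimize a convex function. When the labels form a two-dimensional grid, each particle of the minimizer nearly satisfies Stein's identity for $\pi$.

### 1.1 Related work

SVGD was introduced in [LW16]. Finite-particle rates in kernel Stein discrepancy appear in [SM23, BBG25, LGLN26]. The Wasserstein rate of [BBG25] concerns the empirical measure and has an exponent of order $1/d$. The mean-field rates of [CCCF26] are local, and the last-iterate consistency result of [TdH26] uses a kernel built from the Langevin generator of the target. None of these bounds the Wasserstein error of a single particle with polynomial dependence on $d$.

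The continuum identity behind our construction is due to Parisi and Sourlas [PS79]. It says that the solution of $-\Delta\varphi+\nabla F(\varphi)=\text{white noise}$ on $\mathbb R^2$ has a Gibbs one-point law. Rigorous versions for smooth potentials were proved in [KLP84, ADG20], and we make no claim to this identity. We add a finite-grid version with polynomial dependence on $d$, valid for hard constraints, and its algorithmic consequences. Our proof does not invoke those works, although its commutator step is a lattice form of their supersymmetry identity.

Sampling by minimizing a randomly perturbed objective is exact for Gaussian targets [PY10]. For other targets it has been used as a proposal that needs correction [BSHL14].

Markov chains for constrained sampling include [HKRC18, BEL18, KVZ24]. The best chains use less total work than our method. The advantage here is that any convex optimization algorithm can be applied to the sampling problem. For example, the parallel samplers of [SL19, ACV24] have round bounds at least linear in $\kappa$, whereas standard acceleration gives us $\sqrt\kappa$.

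Counting linear extensions is #P-complete [BW91], and sequential Markov chains approximate the count in polynomial time [DFK91, KK91]. We know of no earlier polylogarithmic-time parallel algorithm with polynomially many processors.

### 1.2 Contributions

- We reduce log-concave sampling to a single convex program, with no smoothness assumption (Theorem 1).
- We obtain a finite-particle descent lemma and a polynomial last-iterate $W_2$ bound for a mirrored particle method, with no assumption on $\nabla\Psi_\#\pi$ (Theorem 2 and Corollary 1).
- We derive an accelerated kernel sampler (Corollary 2) and RNC algorithms for linear extensions (Corollary 3).

### 1.3 Paper structure

Section 2 defines the particle energy and the algorithm. The assumptions are in Section 3, the results in Section 4, and open questions in Section 5. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

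Since $\pi$ is the target, we write $\Pi=3.14159\ldots$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The letter $C$ denotes a universal constant that may change from line to line. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithmic factors.

For odd $M\ge5$, let $\mathbb T_M=(\mathbb Z/M\mathbb Z)^2$ and $N=M^2$. We write $i\sim i'$ for nearest neighbors, and $\operatorname{av}$ for the average over sites. For a configuration $\theta=(\theta_i)\in(\mathbb R^d)^{\mathbb T_M}$, set
$$\|\theta\|_N^2=\operatorname{av}(|\theta|^2),\qquad (\mathcal L\theta)_i=\sum_{i'\sim i}(\theta_i-\theta_{i'}).$$
The eigenvalues of $\mathcal L$ are
$$\lambda(p)=4-2\cos p_1-2\cos p_2\in[0,8],\qquad p\in\tfrac{2\Pi}{M}\mathbb T_M.$$
As $\lambda(p)\asymp|p|^2$ on $[-\Pi,\Pi]^2$,
$$N^{-1}\sum_{p\ne0}\lambda(p)^{-1}\le C\log M. \tag{1}$$

### 2.2 Optimal Transport

The distance $W_2(\mu,\nu)$ is the infimum of $(\mathbb E|X-X'|^2)^{1/2}$ over couplings $X\sim\mu$, $X'\sim\nu$. Let $V$ be smooth and $\alpha$-strongly convex, and let $\pi_V\propto e^{-V}$. The Talagrand and logarithmic Sobolev inequalities [BGL14] state that
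$$W_2^2(\mu,\pi_V)\le\frac2\alpha\operatorname{KL}(\mu\mid\pi_V)\le\frac1{\alpha^2}\int\Big|\nabla\log\frac{\mu}{\pi_V}\Big|^2d\mu . \tag{2}$$

### 2.3 Mirror Descent on a Grid of Particles

We extend $F$ by $+\infty$ outside $\Omega$. Fix $h>0$ and draw independent vectors $\xi_i\sim\mathcal N(0,\mathrm I_d)$, $i\in\mathbb T_M$. Define
$$\eta_i=\sqrt{4\Pi/h}\;\xi_i,\qquad \mathcal D(\theta)=\frac1{Nh}\sum_{\text{edges }\{i,i'\}}|\theta_i-\theta_{i'}|^2,$$
$$\mathcal E(\theta)=\operatorname{av}\big(F(\theta)\big)+\tfrac12\mathcal D(\theta)-\operatorname{av}(\eta\cdot\theta). \tag{3}$$

If $F$ is closed and strongly convex, $\mathcal E$ has a unique minimizer $\theta^*$. By shift invariance, all the $\theta_i^*$ have the same law, which we call $\mu_h$.

> **Algorithm 1.**
>
> **Input:** potential $F$, mirror function $\Psi$, parameters $h,M$, step-size $\gamma$.
>
> **Init:** draw $(\eta_i)$ once, and set $x_i^0=0$, $\theta_i^0=\nabla\Psi^*(0)$.
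>
> **For** $n=0,1,\dots$ and all $i\in\mathbb T_M$:
> $$x_i^{n+1}=x_i^n-\gamma\Big(\nabla F(\theta_i^n)+\frac1h\sum_{i'\sim i}(\theta_i^n-\theta_{i'}^n)-\eta_i\Big),\qquad\theta_i^{n+1}=\nabla\Psi^*(x_i^{n+1}).$$
>
> **Return:** the last configuration.

Here $\Psi^*$ is the convex conjugate of $\Psi$. No randomness is used after initialization.

## 3 Assumptions

The reduction uses only the following two assumptions.

**Assumption 1.** The function $F:\mathbb R^d\to(-\infty,+\infty]$ is proper, closed and $\alpha$-strongly convex.

**Assumption 2.** We have $F\le\min F+d$ on some ball of radius $r>0$.

Assumption 2 only fixes a length scale. If $F\le\min F+b$ on a ball of radius $r_0$, then shrinking that ball towards the minimizer gives $r=r_0\min\{1,d/b\}$. An $L$-smooth $F$ has $r=\sqrt{2d/L}$. If $F$ is $(L_0,L_1)$-smooth, that is, $\|\nabla^2F\|\le L_0+L_1|\nabla F|$, Grönwall's inequality gives $r=\min\{1/L_1,\sqrt{d/(2L_0)}\}$. Remark 1 removes strong convexity on bounded domains.

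The next assumption is needed only to run Algorithm 1.

**Assumption 3.** The set $\Omega$ is compact. The functions $F$ and $\Psi$ are continuous on $\Omega$ and differentiable in its interior. Moreover, $\Psi$ is $K$-strongly convex, $\nabla\Psi$ has range $\mathbb R^d$, and $L\Psi-F$ is convex.

We write $B=\max\Psi-\min\Psi$. For the entropy on the simplex, $K=1$ and $B=\log(d+1)$.

## 4 Main Theory

We start with smooth potentials. Here a single particle satisfies Stein's identity up to small errors, for all test functions at once.

**Proposition 1.** Let $L\ge1$ and $V\in C^3(\mathbb R^d)$. Suppose that $\frac12\mathrm I_d\preceq\nabla^2V\preceq L\,\mathrm I_d$ and that $\nabla^2V$ is $L$-Lipschitz. Let
$$h\le\min\{1/e,1/L\},\qquad \ell_0=\log(1/h),\qquad 16\ell_0/\sqrt h\le M\le1/h,$$
and let $\theta^*$ minimize (3) with potential $V$. Then there are a random vector $\mathcal R$ and a random matrix $\tau$ such that
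$$\mathbb E\big[f(\theta_0^*)\big(\nabla V(\theta_0^*)+\mathcal R\big)\big]=\mathbb E\big[\tau\nabla f(\theta_0^*)\big]\quad\text{for all }f\in C_c^\infty(\mathbb R^d), \tag{4}$$
$$\|\tau-\mathrm I_d\|\le CLh\ell_0,\qquad(\mathbb E|\mathcal R|^2)^{1/2}\le CL^4dMh\,\ell_0^{3/2}. \tag{5}$$
Consequently, $W_2(\mu_h,\pi_V)\le CL^4dMh\,\ell_0^{3/2}$.

This bound deteriorates as $V$ approaches a hard constraint. A comparison with a much finer grid removes the dependence on $L$ and gives the main result.

**Theorem 1 (Sampling by one convex program).** There are universal constants $C_0,C$ with the following property. Let Assumptions 1 and 2 hold, let $\alpha h\le1/e$, and put $\ell=\log\frac d{\alpha h}$. If $M$ is odd and $C_0\ell\le M\sqrt{\alpha h}\le2C_0\ell$, then
$$\alpha\,W_2^2(\mu_h,\pi)\le C\,\ell^2\,\frac{d^{3/2}\sqrt h}{r}.$$
In particular, for $\varepsilon^2\le d/\alpha$, we obtain $W_2(\mu_h,\pi)\le\varepsilon/2$ with
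$$h=\tilde\Theta\Big(\frac{\alpha^2r^2\varepsilon^4}{d^3}\Big),\qquad N=\tilde{\mathcal O}\Big(\frac{d^3}{\alpha^3r^2\varepsilon^4}\Big). \tag{6}$$

Since $\mathcal E$ is a finite-dimensional convex function, the usual analysis of mirror descent now applies to the particle system.

**Theorem 2 (Descent lemma).** Let Assumptions 1 and 3 hold, and let $\gamma\le(L+8/(Kh))^{-1}$. For every realization of $\xi$, Algorithm 1 satisfies
$$\mathcal E(\theta^{n+1})-\mathcal E(\theta^n)\le-\frac K{2\gamma}\|\theta^{n+1}-\theta^n\|_N^2,\qquad\|\theta^n-\theta^*\|_N^2\le\frac{2B}{\alpha\gamma n}.$$

**Corollary 1 (Convergence).** Let Assumptions 1 and 2 hold, and choose $h,N$ as in (6).

1. Under Assumption 3, run Algorithm 1 with $\gamma=(L+8/(Kh))^{-1}$. Every particle satisfies $W_2(\operatorname{Law}(\theta_i^n),\pi)\le\varepsilon$ at every iteration
$$n\ge\frac{8B}{\alpha\varepsilon^2}\Big(L+\frac8{Kh}\Big).$$
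2. Without Assumption 3, accelerated proximal gradient descent on $\mathcal E$, started at the minimizer of $F$, reaches the same accuracy in $\tilde{\mathcal O}\big(d^{3/2}/(\alpha^{3/2}r\varepsilon^2)\big)$ iterations. Each iteration evaluates one proximal map of $F$ per particle.

**Remark 1.** Suppose that $F$ is only convex, that Assumption 2 holds, and that $\Omega$ lies in the ball of radius $R\ge\varepsilon$ about the origin. Add $\alpha|\theta|^2/2$ to $F$, with $\alpha=\varepsilon^2/R^4$. The target moves by at most $\alpha R^2/2$ in total variation, hence by at most $\sqrt2\,\varepsilon$ in $W_2$. Assumption 2 holds for the new potential with radius $r/2$. Theorem 1 therefore covers every log-concave density on a convex body, with $N$ polynomial in $d$, $R/r$ and $R/\varepsilon$.

### 4.1 Better Results under Additional Structure

Put $A=\alpha\mathrm I+\mathcal L/h$, $\mathcal K=A^{-1}$ and $U=F-\alpha|\cdot|^2/2$. The matrix $\mathcal K$ is a positive definite kernel on the labels. Gradient descent on $\mathcal E$ in the norm $\|\theta\|_A^2=\operatorname{av}(\theta\cdot A\theta)$ reads
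$$\theta_i\leftarrow\theta_i-\gamma\Big(\sum_{i'}\mathcal K_{ii'}\nabla U(\theta_{i'})+\theta_i-(\mathcal K\eta)_i\Big). \tag{7}$$
As in SVGD, each particle follows a kernel average of gradients, and a second term keeps the particles spread out.

**Corollary 2.** Let $\Omega=\mathbb R^d$, and let $F$ be $\alpha$-strongly convex and $L$-smooth with minimizer $0$. Put $\kappa=L/\alpha$ and suppose $\alpha\varepsilon^2\le1$. With $N=\tilde{\mathcal O}(\kappa d^2/(\alpha^2\varepsilon^4))$ particles, the accelerated form of (7) gives $W_2(\operatorname{Law}(\theta_i^n),\pi)\le\varepsilon$ after
$$n=\mathcal O\Big(\sqrt\kappa\,\log\frac{2\kappa d}{\alpha\varepsilon^2}\Big)$$
rounds of parallel gradient evaluations.

**Remark 2.** If $\pi$ is $\mathcal N(0,\alpha^{-1}\mathrm I_d)$ conditioned on $\Omega$, then $\theta^*$ is the $\|\cdot\|_A$-projection of the Gaussian configuration $\mathcal K\eta$ onto $\Omega^N$. Projecting a single Gaussian point piles mass on the boundary. One joint projection in this norm instead produces the conditional law, up to the error in Theorem 1.

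The energy (3) also preserves combinatorial structure. For order constraints, its minimization is a minimum cut problem.

**Corollary 3.** Given a partial order on $d$ elements and $\varepsilon\in(0,1/2)$, a randomized parallel algorithm with $\operatorname{poly}(d/\varepsilon)$ processors and $\operatorname{polylog}(d/\varepsilon)$ time can:

1. sample a linear extension within total variation $\varepsilon$ of uniform;
2. estimate the number of linear extensions within a factor $1\pm\varepsilon$, with probability at least $3/4$.

## 5 Conclusion

Polynomially many particles, moved by deterministic descent on a convex energy, suffice for constrained log-concave sampling in Wasserstein distance. The guarantee concerns the law of each particle. Neighboring particles are strongly dependent, and independent samples are obtained from independent runs. We have not optimized the constants or the exponents in (6). It remains open whether another convex particle energy achieves $N=\operatorname{poly}(d,\log(1/\varepsilon))$, and whether a comparable result holds without log-concavity.

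## References

- [ACV24] N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. COLT, 2024.
- [ADG20] S. Albeverio, F. De Vecchi, M. Gubinelli. Elliptic stochastic quantization. Ann. Probab., 2020.
- [BBG25] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.
- [BBT17] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.
- [BEL18] S. Bubeck, R. Eldan, J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. Discrete Comput. Geom., 2018.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [BSHL14] J. Bardsley, A. Solonen, H. Haario, M. Laine. Randomize-then-optimize. SIAM J. Sci. Comput., 2014.
- [BT09] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.
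- [BW91] G. Brightwell, P. Winkler. Counting linear extensions. Order, 1991.
- [CCCF26] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.
- [DFK91] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. J. ACM, 1991.
- [DMS84] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. Math. Comp., 1984.
- [H01] D. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM, 2001.
- [HKRC18] Y.-P. Hsieh, A. Kavis, P. Rolland, V. Cevher. Mirrored Langevin dynamics. NeurIPS, 2018.
- [I03] H. Ishikawa. Exact optimization for Markov random fields with convex priors. IEEE TPAMI, 2003.
- [KK91] A. Karzanov, L. Khachiyan. On the conductance of order Markov chains. Order, 1991.
- [KLP84] A. Klein, L. Landau, J. F. Perez. Supersymmetry and the Parisi–Sourlas dimensional reduction: a rigorous proof. Comm. Math. Phys., 1984.
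- [KUW86] R. Karp, E. Upfal, A. Wigderson. Constructing a perfect matching is in Random NC. Combinatorica, 1986.
- [KVZ24] Y. Kook, S. Vempala, M. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. NeurIPS, 2024.
- [LGLN26] Z. Liu, S. Ghosh, Y. Lu, T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.
- [LW16] Q. Liu, D. Wang. Stein variational gradient descent. NeurIPS, 2016.
- [NPS14] I. Nourdin, G. Peccati, Y. Swan. Entropy and the fourth moment phenomenon. J. Funct. Anal., 2014.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- [PS79] G. Parisi, N. Sourlas. Random magnetic fields, supersymmetry, and negative dimensions. Phys. Rev. Lett., 1979.
- [PY10] G. Papandreou, A. Yuille. Gaussian sampling by local perturbations. NeurIPS, 2010.
- [SL19] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
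- [SLM22] J. Shi, C. Liu, L. Mackey. Sampling with mirrored Stein operators. ICLR, 2022.
- [SM23] J. Shi, L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. NeurIPS, 2023.
- [SR22] L. Sun, P. Richtárik. A note on the convergence of mirrored Stein variational gradient descent under $(L_0,L_1)$-smoothness condition. arXiv, 2022.
- [TdH26] T. Teolis, M. de Hoop. Target-adapted Green–Bessel SVGD. arXiv:2609.08122.

# Appendix

## A Proof of Proposition 1

Write $\theta=\theta^*$ and $\sigma=\sqrt{4\Pi h}$. The optimality condition is
$$\mathcal L\theta+h\nabla V(\theta)=\sigma\xi, \tag{8}$$
where $\nabla V$ acts site by site. Let $H$ be block diagonal with blocks $\nabla^2V(\theta_i)$, and let $G=(\mathcal L+hH)^{-1}$. By the inverse function theorem, $\xi\mapsto\theta$ is $C^2$, with derivative $\sigma G$ and bounded second derivative.

We identify a scalar function $u$ on $\mathbb T_M$ with the $Nd\times d$ matrix $u\otimes\mathrm I_d$, so that $u^\top\theta=\sum_iu_i\theta_i$. The indicator of site $i$ is $\delta_i$.

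**Step 1: bounds on $G$.** Let $g=(\mathcal L+h/2)^{-1}$. By (1), $g_{00}\le C\ell_0$. Since $0\preceq G\preceq g$, every $d\times d$ block of $G$ satisfies
$$\|G_{ii'}\|\le C\ell_0. \tag{9}$$

Let $u=\delta_i-\delta_{i'}$ with $i\sim i'$. Its Fourier transform satisfies $|\hat u|^2\le\lambda$, so $\|gu\|^2\le g_{00}$. We also have $G=g-hG(H-\frac12)g$ and $\|G\|\le2/h$. Hence
$$\|G(\delta_i-\delta_{i'})\|\le CL\sqrt{\ell_0}. \tag{10}$$
Each coordinate of $\theta_i-\theta_{i'}$ is therefore a $CL\sqrt{h\ell_0}$-Lipschitz function of $\xi$, and it is centered by shift invariance. Gaussian concentration gives
$$(\mathbb E|\theta_i-\theta_{i'}|^4)^{1/2}\le CL^2dh\ell_0. \tag{11}$$

Write $M=2m+1$ and represent the sites in $\{-m,\dots,m\}^2$. Let $\Gamma$ be the set of sites having a coordinate $\pm m$. We use the polynomial approximation argument of [DMS84].

The spectrum of $\mathcal L+hH$ lies in $[h/2,9]$. A rescaled Chebyshev polynomial gives a polynomial $P$ of degree $m-1$ such that, on this interval,
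$$|1-xP(x)|\le2e^{-2m\sqrt{h/18}}\le2h^3.$$
The last inequality uses $m\ge0.4M\ge6.4\,\ell_0/\sqrt h$. Since $P(\mathcal L+hH)\delta_0$ vanishes on $\Gamma$,
$$\|\mathbf 1_\Gamma G\delta_0\|\le4h^2. \tag{12}$$

**Step 2: a commutator and three stencils.** For $j=1,2$, let $(D_ju)_i=(u_{i+e_j}-u_{i-e_j})/2$, and let $X_j$ be multiplication by the $j$-th coordinate of the site. Direct computation gives
$$\mathcal LX_j-X_j\mathcal L=-2D_j+S_j,\qquad S_j=S_j\mathbf 1_\Gamma,\qquad\|S_j\|\le M,$$
where $S_j$ comes from the edges that wrap around the torus. The operator $X_j$ commutes with $H$, so $X_jG-GX_j=G(-2D_j+S_j)G$. As $X_j\delta_0=0$,
$$GD_jG\delta_0=-\tfrac12X_jG\delta_0+\tfrac12GS_jG\delta_0. \tag{13}$$

On $\{-1,0,1\}$ put $b=(\frac14,\frac12,\frac14)$ and $c=(\frac12,0,-\frac12)$. Define $w=b\otimes b$, $v_1=c\otimes b$ and $v_2=b\otimes c$. Then
$$\mathcal Lw=\sum_jD_j^\top v_j,\qquad q:=w+\frac12\sum_jX_jv_j=\frac14\delta_0-\frac1{16}\sum_{i\in\{\pm1\}^2}\delta_i. \tag{14}$$
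Each $v_j$ is a fixed linear combination of differences $\delta_i-\delta_{i'}$ of neighbors. Thus (10) gives $\|Gv_j\|\le CL\sqrt{\ell_0}$.

**Step 3: Stein's identity.** Put $\rho_j=D_j(\nabla V(\theta))-HD_j\theta$. Applying $D_j$ to (8) gives
$$D_j\theta=G(\sigma D_j\xi-h\rho_j).$$
Now multiply (8) by $w^\top$ and use (14):
$$h\Big(w^\top\nabla V(\theta)-\sum_jv_j^\top G\rho_j\Big)=\sigma\Big(w^\top\xi-\sum_jv_j^\top GD_j\xi\Big). \tag{15}$$

We multiply this by $f(\theta_0)$ and integrate by parts in $\xi$. Since $\nabla_\xi f(\theta_0)=\sigma G\delta_0\nabla f(\theta_0)$,
$$\mathbb E[f(\theta_0)\,w^\top\xi]=\sigma\,\mathbb E[w^\top G\delta_0\nabla f(\theta_0)].$$

For the other terms, let $u(\xi)$ be one coordinate of $v_j^\top\theta$. The same coordinate of $v_j^\top GD_j\xi$ equals $\sigma^{-1}\langle D_j^\top\nabla u,\xi\rangle$. The vector field $D_j^\top\nabla u$ has divergence $\operatorname{tr}(D_j^\top\nabla^2u)=0$, because $D_j$ is antisymmetric. Therefore
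$$\mathbb E[f(\theta_0)\,v_j^\top GD_j\xi]=\sigma\,\mathbb E[v_j^\top GD_jG\delta_0\nabla f(\theta_0)].$$

Insert these two formulas and (13) into (15). Since $\sigma^2/h=4\Pi$, we obtain (4) with
$$\mathcal R=w^\top\nabla V(\theta)-\nabla V(\theta_0)-\sum_jv_j^\top G\rho_j,\qquad\tau=4\Pi\Big(q^\top G\delta_0-\frac12\sum_jv_j^\top GS_jG\delta_0\Big).$$

**Step 4: the bound on $\mathcal R$.** Taylor's formula gives
$$|(\rho_j)_i|\le\frac L4\sum_\pm|\theta_{i\pm e_j}-\theta_i|^2.$$
Summing over the $M^2$ sites and using (11), we get $(\mathbb E|\rho_j|^2)^{1/2}\le CML^3dh\ell_0$. The last term of $\mathcal R$ thus has $L^2$ norm at most $CL^4dMh\ell_0^{3/2}$.

The weights $w$ are nonnegative, sum to one, and are supported within two steps of $0$. By (11), the remaining part of $\mathcal R$ has $L^2$ norm at most $CL^2\sqrt{dh\ell_0}$. Since $Mh\ge\sqrt h$, the second bound in (5) follows.

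**Step 5: the bound on $\tau$.** With $s_j=\sin^2(p_j/2)$, define
$$\zeta(p)=\frac{\hat q(p)}{\lambda(p)}=\frac{1-\cos p_1\cos p_2}{4\lambda(p)}=\frac18-\frac{s_1s_2}{4(s_1+s_2)},\qquad\zeta(0)=\frac18 .$$
The function $x^2y^2/(x^2+y^2)$ is homogeneous of degree two and smooth away from the origin. Hence $\zeta$ has a Lipschitz gradient. In particular $\zeta$ lies in the Sobolev space $H^2$, and its Fourier coefficients are absolutely summable by Cauchy–Schwarz.

To compute the mean of $\zeta$, substitute $p=(x+y,x-y)$ and use the symmetry between $x$ and $y$:
$$\frac1{(2\Pi)^2}\iint_{[0,2\Pi]^2}\frac{\sin^2x+\sin^2y}{16(1-\cos x\cos y)}\,dx\,dy=\frac18\cdot\frac1{2\Pi}\int_0^{2\Pi}\frac{\sin^2x}{|\sin x|}\,dx=\frac1{4\Pi}.$$

Let $z$ be the periodization on $\mathbb T_M$ of the Fourier coefficients of $\zeta$. Then $\mathcal Lz=q$ and $\sum_i|z_i|\le C$. The value $z_0$ is a midpoint Riemann sum of $\zeta$, so $|z_0-1/(4\Pi)|\le CM^{-2}\le Ch$. Moreover,
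$$q^\top G\delta_0=z^\top\mathcal LG\delta_0=z_0\mathrm I_d-h\,z^\top HG\delta_0.$$
By (9), the last term has norm at most $CLh\ell_0$. By (12), $\|v_j^\top GS_jG\delta_0\|\le CL\sqrt{\ell_0}\,Mh^2$. As $Mh\le1$, this proves the first bound in (5).

**Step 6: the Wasserstein bound.** We convert (4) into a score estimate by Gaussian smoothing, as in [NPS14]. Let $Z\sim\mathcal N(0,\mathrm I_d)$ be independent of $\xi$. Put $s=\sqrt{h\ell_0}$, and let $\nu$ be the density of $T=\theta_0+sZ$.

Apply (4) conditionally on $Z$, and then integrate by parts in $Z$. This gives
$$\mathbb E[\nabla f(T)]=\mathbb E[f(T)\,\Xi],\qquad\Xi=\nabla V(\theta_0)+\mathcal R+(\mathrm I_d-\tau)Z/s.$$
Thus $-\nabla\log\nu(T)=\mathbb E[\Xi\mid T]$, and
$$\Big(\int\Big|\nabla\log\frac\nu{\pi_V}\Big|^2d\nu\Big)^{1/2}\le Ls\sqrt d+(\mathbb E|\mathcal R|^2)^{1/2}+\frac{CLh\ell_0\sqrt d}{s}.$$
The claim follows from (2), (5) and $W_2(\mu_h,\nu)\le s\sqrt d$. ∎

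## B Lemmas

Multiplying $\theta$ by $\sqrt\alpha$ replaces $(\alpha,h,r)$ by $(1,\alpha h,\sqrt\alpha\,r)$. Translating $F$ translates $\theta^*$. In this section and in the proof of Theorem 1 we may therefore assume that
$$\alpha=1,\qquad\min F=0,\qquad F\le d\ \text{ on }\{|\theta|\le r\}.$$
The minimizer $\theta_F$ then satisfies $|\theta_F|^2\le2d$, and $r^2\le2d$. We take $C_0=2400$ and write $\vartheta=h/d=e^{-\ell}$.

Let $\bar\eta=\operatorname{av}(\eta)$, and let $Y$ be the mean-zero solution of $\mathcal LY=h(\eta-\bar\eta)$. Completing the square shows that $\theta^*$ minimizes
$$J(\theta)=\mathcal E(\theta)+\tfrac12\mathcal D(Y)=\tfrac12\mathcal D(\theta-Y)+\operatorname{av}(F(\theta))-\bar\eta\cdot\operatorname{av}(\theta).$$

**Lemma 1.** Consider any grid with $M\sqrt h\ge1$. Let the potential $F$ be closed and strongly convex, with $F(0)\le2d$ and $F\ge\max\{0,|\cdot|^2/8-d\}$. Put $\Theta_0=d+|\bar\eta|^2+\mathcal D(Y)$. Then
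$$|J(\theta^*)|+\mathcal D(\theta^*)+\operatorname{av}(F(\theta^*))+\|\theta^*\|_N^2\le C\Theta_0,\qquad(\mathbb E\Theta_0^2)^{1/2}\le Cd\log M.$$

**Lemma 2.** Suppose that $r\ge\sqrt h$, and let $\beta=\vartheta^8$. There is a smooth potential $V$ that satisfies the regularity conditions of Proposition 1 with $L=\beta^{-2}$, and the conditions on the potential in Lemma 1. With $\operatorname{prox}$ the proximal map of $\beta F$, it also satisfies
$$F(\operatorname{prox}\theta)+\frac{|\theta-\operatorname{prox}\theta|^2}{2\beta}\le V(\theta)\le F(\theta)+h,\qquad W_2^2(\pi,\pi_V)\le Ch. \tag{16}$$

Fix an odd integer $k\in[\vartheta^{-70},\vartheta^{-70}+2]$. The *fine grid* has parameters $M'=kM$ and $h'=h/k^2$, and we mark its objects with primes. We place both grids in the torus of side $\Lambda=M\sqrt h$, with spacings $\sqrt h$ and $\sqrt h/k$.

**Lemma 3.** The forces on the two grids can be coupled so that $\bar\eta=\bar\eta'$ and, with probability at least $1-\vartheta^2$,
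$$|Y(x)-Y'(y)|\le C\ell\sqrt{hd}$$
for all coarse sites $x$ and fine sites $y$ with $|x-y|_\infty\le\sqrt h$.

### B.1 Proof of Lemmas

**Proof of Lemma 1.** We have $J(\theta^*)\le J(0)\le C\Theta_0$. The lower bound on $F$ and Young's inequality give
$$J(\theta)\ge\tfrac12\mathcal D(\theta-Y)+\tfrac12\operatorname{av}(F(\theta))+\tfrac1{32}\|\theta\|_N^2-\tfrac d2-8|\bar\eta|^2.$$
These two inequalities prove the first claim. For the second,
$$\mathbb E|\bar\eta|^2=\frac{4\Pi d}{hM^2},\qquad\mathbb E\mathcal D(Y)=\frac{4\Pi d}N\sum_{p\ne0}\lambda(p)^{-1}.$$
A nonnegative Gaussian quadratic form has $L^2$ norm at most $\sqrt3$ times its mean. The claim follows from (1). ∎

**Proof of Lemma 2.** The leftmost expression in (16) is the Moreau envelope $F_\beta$. It is $\beta^{-1}$-smooth and $\frac12$-strongly convex, and $\frac14|\cdot-\theta_F|^2\le F_\beta\le F$.

Let $V$ be the convolution of $F_\beta$ with $\mathcal N(0,\beta^2\mathrm I_d)$. It inherits the Hessian bounds, and its Hessian is $\beta^{-2}$-Lipschitz. Also
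$$F_\beta\le V\le F_\beta+d\beta/2\le F+h.$$
This proves everything except the Wasserstein bound.

Let $y$ be the minimizer of $V$. Convexity and integration by parts give
$$\int V\,d\pi_V\le V(y)+\int\nabla V(\theta)\cdot(\theta-y)\,d\pi_V=V(y)+d\le2d.$$
So the set $\{V\le2/\vartheta\}$ has $\pi_V$-measure at least $1-h$. On this set, $|\theta-\operatorname{prox}\theta|\le2\vartheta^{7/2}\le\vartheta r$. Consequently $(1-\vartheta)\theta=(1-\vartheta)\operatorname{prox}\theta+\vartheta u$ for some $|u|\le r$, and
$$F((1-\vartheta)\theta)\le V(\theta)+\vartheta d=V(\theta)+h.$$
Integrating gives
$$(1-h)\int e^{-V}\le e^h(1-\vartheta)^{-d}\int e^{-F}.$$
Together with $V\le F+h$, this yields $\operatorname{KL}(\pi\mid\pi_V)\le Ch$. Now apply the first inequality of (2). ∎

**Proof of Lemma 3.** For $\omega\in\frac{2\Pi}\Lambda\mathbb Z^2$, take standard complex Gaussian vectors $c_\omega$, independent except for the relation $c_{-\omega}=\overline{c_\omega}$. The vector $c_0$ is real standard Gaussian. Set
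$$\eta(x)=\frac{\sqrt{4\Pi}}\Lambda\sum_{|\omega|_\infty<\Pi/\sqrt h}c_\omega e^{\mathrm i\omega\cdot x},$$
and define $\eta'$ by the same formula with $h'$ in place of $h$. Both fields have the required laws, and their averages agree.

The field $Y$ is obtained by dropping $\omega=0$ and dividing each mode by $a(\omega)=\lambda(\sqrt h\,\omega)/h$. The same holds for $Y'$ with the corresponding $a'$. On their respective frequency ranges, $a$ and $a'$ are comparable to $|\omega|^2$. On the coarse range, each differs from $|\omega|^2$ by at most $Ch|\omega|^4$. For $|x-y|_\infty\le\sqrt h$ and nonzero coarse $\omega$, it follows that
$$\Big|\frac{e^{\mathrm i\omega\cdot x}}{a(\omega)}-\frac{e^{\mathrm i\omega\cdot y}}{a'(\omega)}\Big|\le\frac{C\sqrt h}{|\omega|}.$$

The coordinates of $Y(x)-Y'(y)$ are thus independent centered Gaussians with variance at most
$$\frac C{\Lambda^2}\Big(\sum_{0<|\omega|_\infty<\Pi/\sqrt h}\frac h{|\omega|^2}+\sum_{|\omega|_\infty\ge\Pi/\sqrt h}\frac1{|\omega|^4}\Big)\le Ch\log M\le Ch\ell.$$
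There are at most $9M'^2\le e^{C\ell}$ pairs $(x,y)$. By Gaussian concentration and a union bound, all the differences are at most $C\sqrt{h\ell}\,(\sqrt d+\sqrt\ell)$ with the stated probability. ∎

## C Main Theory

**Proof of Theorem 1.** Put $t=C_1\ell\sqrt{hd}/r$, where $C_1\ge2$ is a universal constant fixed below. We must show that $W_2^2(\mu_h,\pi)\le Ctd\ell$.

Lemma 1 and $\int|\theta|^2d\pi\le Cd$ give $W_2^2(\mu_h,\pi)\le Cd\ell$. We may thus assume that $t\le1/2$. Then $r\ge\sqrt h$, so Lemma 2 applies. Also $h\le t$, because $r^2\le2d$.

*The fine grid samples correctly.* Use the potential $V$ of Lemma 2 on the fine grid. Let $\varphi$ be the minimizer of $J'$, and let $\mu'$ be the law of one of its particles. We have $L=\vartheta^{-16}$ and
$$h'L\le1,\qquad\log(1/h')\le143\,\ell,\qquad M'\sqrt{h'}\ge2400\,\ell,\qquad M'h'\le2C_0\ell\sqrt h/k\le1.$$
Proposition 1 therefore gives
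$$W_2(\mu',\pi_V)\le C\vartheta^{-64}\,d\,\ell^{5/2}\sqrt h/k\le C\sqrt h.$$
By Lemma 2,
$$W_2^2(\mu',\pi)\le Ch. \tag{17}$$

*Transfer between the grids.* Let $P$ be bilinear interpolation from the coarse grid to the fine grid. Let $Q$ average a fine configuration over the $k\times k$ block centered at each coarse site.

Both maps preserve grid averages, and both form convex combinations of values within $|\cdot|_\infty$-distance $\sqrt h$. They also act on difference quotients by average-preserving convex combinations. Jensen's inequality gives
$$\mathcal D'(Pu)\le\mathcal D(u),\qquad\mathcal D(Qu')\le\mathcal D'(u'). \tag{18}$$

Use the coupling of Lemma 3, and put $\Theta=\Theta_0+\Theta_0'$, so that $(\mathbb E\Theta^2)^{1/2}\le Cd\ell$. Let $\mathcal A$ be the event that the bound of Lemma 3 holds and $\Theta\le\vartheta^{-3}$. By Chebyshev's inequality, $\mathbb P(\mathcal A^c)\le C\vartheta^2$.

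Define the mean-zero fields
$$e=Y-QY',\qquad e'=Y'-PY.$$
On $\mathcal A$, both are bounded at every site by $C\ell\sqrt{hd}$. On the same event, (16) and Lemma 1 give, at every coarse site,
$$|Q(\varphi-\operatorname{prox}\varphi)|^2\le2\beta N\operatorname{av}(V(\varphi))\le C\vartheta^8\,\frac{\ell^2}h\,\vartheta^{-3}\le Ch.$$
We choose $C_1$ so large that, on $\mathcal A$ and at every site,
$$|e'|\le tr,\qquad|e|+|Q(\varphi-\operatorname{prox}\varphi)|\le tr. \tag{19}$$

*From coarse to fine.* Work on $\mathcal A$, and set $\tilde\varphi=(1-t)P\theta^*+e'$. By (19), $F(e'/t)\le d$. Convexity and (16) give
$$V(\tilde\varphi)\le(1-t)P\big(F(\theta^*)\big)+td+h.$$
We also have $\tilde\varphi-Y'=P\big((1-t)(\theta^*-Y)-tY\big)$. Using (18), the convexity of $\mathcal D$, and $\bar\eta=\bar\eta'$, we obtain
$$J'(\varphi)\le J'(\tilde\varphi)\le(1-t)J(\theta^*)+\tfrac t2\mathcal D(Y)+td+h\le J(\theta^*)+Ct\Theta. \tag{20}$$

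*From fine to coarse.* Still on $\mathcal A$, set $\tilde\theta=(1-t)Q\varphi+e$. By (19), it differs from $(1-t)Q(\operatorname{prox}\varphi)$ by at most $tr$ at every site. Hence
$$F(\tilde\theta)\le(1-t)Q\big(V(\varphi)\big)+td.$$
Since $\tilde\theta-Y=Q\big((1-t)(\varphi-Y')-tY'\big)$, the same argument gives
$$J(\tilde\theta)\le J'(\varphi)+Ct\Theta. \tag{21}$$

*The two minimizers are close.* The function $J$ is $1$-strongly convex in $\|\cdot\|_N$. By (20) and (21), $\|\tilde\theta-\theta^*\|_N^2\le Ct\Theta$ on $\mathcal A$. On this event we also have
$$\|\tilde\theta-Q\varphi\|_N^2\le2t^2\|Q\varphi\|_N^2+2t^2r^2\le Ct\Theta.$$
Outside $\mathcal A$, Lemma 1 still gives $\|\theta^*-Q\varphi\|_N^2\le C\Theta$. By Cauchy–Schwarz,
$$\mathbb E\|\theta^*-Q\varphi\|_N^2\le Ctd\ell+Cd\ell\,\vartheta\le Ctd\ell.$$

For a fine site $y$, let $x(y)$ be the center of its block. The discrete Poincaré inequality on a $k\times k$ block has constant $Ck^2$, so
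$$\operatorname{av}_y|\varphi(y)-Q\varphi(x(y))|^2\le Ch\,\mathcal D'(\varphi)\le Ch\Theta.$$

Finally, choose $y$ uniformly and independently of the forces. The pair $(\theta^*(x(y)),\varphi(y))$ couples $\mu_h$ and $\mu'$. The last two displays give $W_2^2(\mu_h,\mu')\le Ctd\ell$, and (17) completes the bound. Undoing the rescaling and solving for $h$ gives (6). ∎

**Proof of Theorem 2.** This is the relative smoothness argument of [BBT17]. Let $\mathcal B(u,v)$ be the Bregman divergence of $\operatorname{av}(\Psi)$, and use the inner product of $\|\cdot\|_N$.

Since $\mathcal L\preceq8\,\mathrm I$, the function $\gamma^{-1}\operatorname{av}(\Psi)-\mathcal E$ is convex. Combining this with the convexity of $\mathcal E$, we get for every $u\in\Omega^N$
$$\mathcal E(\theta^{n+1})-\mathcal E(u)\le\langle\nabla\mathcal E(\theta^n),\theta^{n+1}-u\rangle+\frac{\mathcal B(\theta^{n+1},\theta^n)}\gamma=\frac{\mathcal B(u,\theta^n)-\mathcal B(u,\theta^{n+1})}\gamma.$$
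The equality is the three-point identity for the mirror step. Taking $u=\theta^n$ proves the first claim.

Now take $u=\theta^*$ and sum over the iterations. The energy is non-increasing and $\mathcal B(\theta^*,\theta^0)\le B$, so $\mathcal E(\theta^n)-\mathcal E(\theta^*)\le B/(\gamma n)$. Strong convexity gives the second claim. ∎

### C.1 Complexity Analysis

The iterative methods below commute with shifts of the grid. Hence
$$W_2^2(\operatorname{Law}(\theta_i^n),\mu_h)\le\mathbb E|\theta_i^n-\theta_i^*|^2=\mathbb E\|\theta^n-\theta^*\|_N^2.$$
By Theorem 1, it suffices to make the right side at most $\varepsilon^2/4$.

We use the following result of [BT09]. For the sum of a $b$-smooth convex function and a closed convex function on a Euclidean space, $n$ accelerated proximal gradient steps leave an objective gap of at most $2b\|\theta^0-\theta^*\|^2/(n+1)^2$. If the sum is $a$-strongly convex, restarting every $\lceil4\sqrt{b/a}\rceil$ steps therefore halves the distance to $\theta^*$ each time.

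**Proof of Corollary 1.** Part 1 follows from Theorem 2. For part 2, the smooth part of (3) has $b=8/h$, and $a=\alpha$. By Lemma 1, the initial mean squared distance to $\theta^*$ is at most $Cd\ell/\alpha$. Thus $\tilde{\mathcal O}((\alpha h)^{-1/2})$ iterations suffice, and (6) gives the stated bound. ∎

## D The Cases with Additional Structure

**Proof of Corollary 2.** Take $r=\sqrt{2d/L}$ in (6). We have
$$\mathcal E(\theta)=\tfrac12\|\theta\|_A^2-\operatorname{av}(\eta\cdot\theta)+\operatorname{av}(U(\theta)).$$
The function $U$ is convex and $(L-\alpha)$-smooth, and $A\succeq\alpha\mathrm I$. Thus $\mathcal E$ is $1$-strongly convex and $\kappa$-smooth in $\|\cdot\|_A$.

Start from $\theta^0=0$. Lemma 1 gives
$$\mathbb E\|\theta^*\|_A^2=\mathbb E\big[\alpha\|\theta^*\|_N^2+\mathcal D(\theta^*)\big]\le Cd\ell.$$
The restarted method halves the $A$-distance every $\mathcal O(\sqrt\kappa)$ steps. The claim follows from $\|\cdot\|_N^2\le\|\cdot\|_A^2/\alpha$ and $\ell=\mathcal O(\log(2\kappa d/(\alpha\varepsilon^2)))$. ∎

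**Proof of Corollary 3.** Below, "polynomial" means polynomial in $d/\varepsilon$. Consider the order polytope
$$\Omega=\{x\in[0,1]^d:\ x_u\le x_v\text{ whenever }u\prec v\}.$$
Up to a null set, it is a disjoint union of congruent simplices, one for each linear extension. Sorting the coordinates of a uniform point of $\Omega$ therefore gives a uniform linear extension. The sorted values have the law of uniform order statistics.

*Reduction to the energy.* Take $F=\alpha|x|^2/2$ on $\Omega$, with $\alpha=\varepsilon/(4d)$. Then $\pi$ is within $\varepsilon/8$ of uniform in total variation. Assumption 2 holds with $r=1/(2d+2)$, for the ball centered at the ranks of any linear extension divided by $d+1$.

Put $\delta=\varepsilon/(16d^2)$. A uniform point of $\Omega$ has two coordinates within $2\delta$ of each other with probability at most $2d^2\delta=\varepsilon/8$. By Theorem 1, polynomial values of $1/h$ and $N$ give $W_2^2(\mu_h,\pi)\le\varepsilon\delta^2/32$. Markov's inequality then couples $\theta_0^*$ within $\delta/2$ of a sample from $\pi$, except with probability $\varepsilon/8$.

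It therefore suffices to compute $\theta_0^*$ to within $\delta/2$, with failure probability at most $\varepsilon/2$, and to sort its coordinates.

*Discretization.* Let $\nu$ be a sufficiently large polynomial integer. Except with probability $\varepsilon/8$, all coordinates of $\xi$ are polynomially bounded and can be generated to accuracy $1/\nu$ in parallel, from logarithmically many random bits each.

Round the coefficients of the quadratic polynomial $\mathcal E$ to multiples of $1/\nu$. Let $\hat\theta$ minimize the result over the points of $\Omega^N$ with coordinates in $\nu^{-1}\mathbb Z$. Rounding all coordinates of $\theta^*$ down preserves the constraints. Hence
$$\mathcal E(\hat\theta)-\mathcal E(\theta^*)\le\operatorname{poly}(d/\varepsilon)/\nu,$$
where the numerator does not depend on $\nu$. Strong convexity gives $|\hat\theta_0-\theta_0^*|<\delta/2$ for a suitable $\nu$.

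*Minimum cut.* We use the encoding of [H01, I03]. Introduce binary variables $y_{i,v,l}=\mathbf 1\{\nu\theta_{i,v}\ge l\}$ for $1\le l\le\nu$. Monotonicity in $l$ and the order constraints all have the form $y\le y'$. We enforce each of them by a polynomially large multiple of $y(1-y')$.

The quantities
$$\theta_{i,v}=\nu^{-1}\sum_ly_{i,v,l},\qquad\theta_{i,v}^2=\nu^{-2}\sum_l(2l-1)\,y_{i,v,l}$$
are linear in $y$. The only other terms of $\mathcal E$ are nonpositive multiples of $\theta_{i,v}\theta_{i',v}$ with $i\sim i'$. For these we use $-yy'=y(1-y')-y$.

The objective is thus a linear function plus a nonnegative combination of terms $y(1-y')$. After scaling and adding a constant, it is the $s$–$t$ cut function of a directed graph of polynomial size, with polynomially bounded integer capacities.

A maximum flow with capacities given in unary can be constructed in RNC [KUW86], and parallel repetition makes the failure probability at most $\varepsilon/8$. A minimum cut is then found by reachability in the residual graph. Reachability and sorting are in NC, which proves part 1.

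*Counting.* Sort the elements by their number of predecessors to obtain a linear extension $v_1,\dots,v_d$. Let $E_j$ be the number of linear extensions of the order induced on $\{v_j,\dots,v_d\}$.

The ratio $E_{j+1}/E_j$ is the probability that $v_j$ comes first in a uniform extension of this induced order. It is at least $1/d$, since $v_j$ can be inserted into an extension of the remaining elements in at most $d$ positions.

Apply part 1 with accuracy $\varepsilon/(Cd^2)$. Polynomially many independent samples, drawn in parallel, estimate all these ratios to relative error $\varepsilon/(4d)$ with probability at least $3/4$. The product of the ratios is $1/E_1$, which proves part 2. ∎
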